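\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Trial}{\mathsf{Trial}}
\newcommand{\Draw}{\mathsf{Draw}}

\title{On the price of myopia and the cost of forecasting\\ for power utility in discrete time markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider portfolio selection with constant relative risk aversion $\gamma$ over $N$ periods. There are $d$ assets, including cash, which are held long and have positive gross returns with arbitrary serial dependence. Performance is the logarithm of the certainty equivalent of terminal wealth. For $\gamma>1$, the myopic strategy always attains at least the fraction $1/\gamma$ of the optimal performance. We determine how far this guarantee can be raised by an investor who may consult the model at $S$ hypothetical histories. Over the markets with optimal performance at least $g$, the best guarantee is
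\[
\min\{g,\ (g+\log S)/\gamma\}
\]
up to an error $O(\log(2+g)\log(dN))$, provided that $d\ge3$ and $N\ge C(1+g)$. The bounds do not depend on the dimension of the state of the market. For $0<\gamma<1$, we find the corresponding sharp formula under an upper bound on the sum of the optimal one-period performances. Finally, for $\gamma>1$ and under the randomized strong exponential time hypothesis, no polynomial time strategy guarantees a fraction larger than $1/\gamma$, even if the model is given explicitly.
\end{abstract}

\section{Introduction}

This paper is concerned with maximization of $\E U(x_N)$, where $x_N$ is the terminal wealth in a discrete time market and $U(x)=x^\alpha/\alpha$, $\alpha<1$, $\alpha\ne0$. The relative risk aversion is $\gamma=1-\alpha$. A strategy is \emph{myopic} if it treats each period as the last one. It needs the conditional law of the next return, and no forecast of later market parameters.

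Myopic strategies are optimal when returns are independent; see Mossin \cite{Mo}, Samuelson \cite{Sa} and, in continuous time, Merton \cite{Me}. Rodkina and Dokuchaev \cite{RD} considered a Gaussian discrete time market with nonrandom coefficients, $\alpha\in(0,1)$, and a linear penalty for negative wealth. They proved that the discretized Merton strategy is asymptotically optimal among bounded nonrandom strategies. Their motivation was that myopic strategies can be used without knowing the evolution law of the coefficients, whereas dynamic programming requires this law and is numerically demanding. With serially dependent returns, however, myopia is in general not optimal; see Hakansson \cite{Ha} and Kim and Omberg \cite{KO}. The resulting loss has been evaluated in particular models, for instance in \cite{CV,HKW,EL}.

One can try to recover this loss by simulation. Regression methods \cite{BGSS} require a good approximating class of functions. The general bounds for sparse sampling and scenario trees need no such class, but they grow exponentially with the number of periods \cite{KMN,SN}. Recursive simulation of small depth avoids this growth, at a fixed additive accuracy, for optimal stopping \cite{GC} and for certain convex multistage programs \cite{ZJ}. These results leave open two questions behind \cite{RD}. How much can myopia cost in an arbitrary market? How much work is needed to do better?

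We answer both questions in the worst case sense. Let $G(u)$ be the logarithm of the certainty equivalent of a strategy $u$, and let $G^*$ be its supremum. For $\gamma>1$, the myopic strategy satisfies $G(u)\ge G^*/\gamma$. Our main result says that, with $S$ calls to the model, the best possible guarantee on the markets with $G^*\ge g$ is $\min\{g,(g+\log S)/\gamma\}$. This holds up to a product of two logarithms, for at least three assets and for horizons exceeding a constant multiple of $1+g$. Suppose, for example, that $g\to\infty$ and that the horizon and the number of assets are polynomial in $g$. Then $e^{o(g)}$ calls do not improve the myopic fraction, while $e^{(\gamma-1+o(1))g}$ calls are necessary and sufficient to guarantee $(1-o(1))g$. Thus the exponent in the cost of the problem is set by the value of the investment opportunities, and not by the size of the state space or of the scenario tree. We also obtain the sharp formula for the utilities with $\alpha\in(0,1)$, where an upper bound on the opportunities is needed. To our knowledge, no such matching bounds were known for dynamic portfolio selection.

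Several tools come from earlier work. The estimate for the myopic strategy uses the change of measure and the H\"older bound of Guasoni and Robertson \cite{GR}; duality bounds for suboptimal policies appear also in \cite{HKW}. Our algorithms combine the num\'eraire property of log-optimal portfolios \cite{AC}, online gradient ascent \cite{Zi}, a Frank--Wolfe type iteration \cite{FW}, and rejection sampling in the spirit of boosting by filtering \cite{Fr}. The impossibility results use the correspondence between bets and probabilities \cite{Ke}. The use of the success probability of a satisfiability algorithm follows \cite{PP}. The central new step is Lemma \ref{lem:funds}. It shows that, in a suitable nested simulation, the cost of rare scenarios is paid once, rather than once at each level of nesting.

\section{Problem setting}

Let $N\ge1$ and $d\ge2$. A \emph{market} is a sequence of random observations $\omega_1,\dots,\omega_N$ with values in Borel subsets of Euclidean spaces of arbitrary dimension. It is specified by kernels $P_n(\cdot\,|H_n)$, which give the law of $\omega_{n+1}$ given the history $H_n=(\omega_1,\dots,\omega_n)$.

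\begin{assumption}\label{as}
The observation $\omega_n$ includes the vector $\rho_n\in(0,\infty)^d$ of gross returns of $d$ assets. The first asset is cash: $\rho_n^1=1$.
\end{assumption}

This assumption is in force throughout. We impose no Markov property, stationarity, or regularity of the kernels. Let $\Delta=\{v\in[0,1]^d:\sum_iv^i=1\}$.

\begin{definition}
A strategy $u=(u_n)_{n=0}^{N-1}$ is admissible if $u_n\in\Delta$ is a measurable function of $H_n$ and of a random seed that is independent of the market.
\end{definition}

The corresponding wealth is given by
\[
x_0=1,\qquad x_{n+1}=x_n\ip{u_n}{\rho_{n+1}}.
\]
Leverage and short sales are covered when the permitted proportions form a polytope that contains the cash position and keeps the wealth positive. It suffices to treat the vertices of the polytope as assets. We consider the problem
\begin{equation}\label{problem}
\text{Maximize}\quad G(u)=\frac1\alpha\log\E x_N^\alpha\quad\text{over admissible }u.
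\end{equation}
The supremum is denoted by $G^*$. Holding cash shows that $G^*\ge0$.

We now specify how the investor has access to the model.

\begin{definition}\label{def:alg}
An algorithm is a rule, common to all markets with given $N$ and $d$, that selects $u_0,\dots,u_{N-1}$ in turn and produces an admissible strategy in each market. It may use random numbers and unlimited internal computation. At time $n$, it sees $H_n$ and the current law $P_n(\cdot\,|H_n)$. Any further information on the model is obtained by calls.
\begin{itemize}
\item In an exact call, it names any history $H$ of any length $m<N$ and receives $P_m(\cdot\,|H)$.
\item In a simulator call, it receives only an independent sample from this law.
\end{itemize}
Calls may be adaptive and may be made at any time. The algorithm has budget $S$ if it makes at most $S$ calls in total, in every market and on every path.
\end{definition}

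An exact call can reproduce a simulator call. Unless stated otherwise, exact calls are allowed.

\section{Myopic portfolio selection and the main result}

Define the optimal one-period performances and their sum by
\begin{equation}\label{kappa}
\kappa_n=\sup_{v\in\Delta}\frac1\alpha\log\E\bigl[\ip{v}{\rho_{n+1}}^\alpha\,\big|\,H_n\bigr]\ge0,
\qquad K=\sum_{n=0}^{N-1}\kappa_n.
\end{equation}
The \emph{myopic strategy} $u^\circ$ selects a maximizer in \eqref{kappa} at each time. It makes no calls. We will use a constant $B$ such that
\begin{equation}\label{B}
\alpha K\le\alpha B\quad\text{a.s.}
\end{equation}
For $\alpha<0$, this holds with $B=0$ in every market. For $\alpha\in(0,1)$, it is the restriction $K\le B$.

\begin{theorem}\label{th:myopic}
Under \eqref{B},
\[
G(u^\circ)\ge\frac{G^*-\alpha B}{\gamma}.
\]
In particular, if $\gamma>1$, then $G(u^\circ)\ge G^*/\gamma$ in every market.
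\end{theorem}

The same estimate holds asymptotically for the discretized Merton strategy. Let $h=T/N$ with $T$ fixed, and consider the wealth equation of \cite{RD},
\begin{equation}\label{euler}
x_{n+1}=x_n\bigl(1+\nu_n(ha_n+\sqrt h\,b_n\xi_{n+1})\bigr),\qquad|\nu_n|\le\hat\nu.
\end{equation}
Here $a_n$ and $b_n$ may be arbitrary functions of the history. We take bounded noise instead of Gaussian noise, so that Assumption \ref{as} holds for small $h$ with $d=3$.

\begin{corollary}\label{cor}
Let $|a_n|\le\hat a$, $0<\underline b\le|b_n|\le\hat b$, $|\xi_{n+1}|\le\hat\xi$, and $\hat\nu\ge\hat a/(\gamma\underline b^2)$, with constants independent of $h$. Let $\xi_{n+1}$ have mean $0$ and variance $1$ given $H_n$. Suppose that \eqref{B} holds with $\sum_nha_n^2/(2\gamma b_n^2)$ in place of $K$. Then Merton's strategy $\nu_n=a_n/(\gamma b_n^2)$ has performance at least $(G^*-\alpha B)/\gamma-O(\sqrt h)$ as $h\to0$.
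\end{corollary}

We turn to all other algorithms. Let $g\ge0$ and $S\ge1$. If $\alpha<0$, put $B=0$. If $\alpha\in(0,1)$, fix any $B\ge g$. Let $\mathcal M$ be the class of markets with $N$ periods and $d$ assets that satisfy \eqref{B} and $G^*\ge g$. The best guarantee available with budget $S$ is
\[
\Gamma=\sup_{\text{algorithms with budget }S}\ \ \inf_{\mathcal M}\ G(u).
\]
The algorithms may depend on $\alpha,N,d,g,B,S$. The following theorem is our main result.

\begin{theorem}\label{th:main}
Let $\alpha<1$, $\alpha\neq0$, and put
\begin{equation}\label{Lambda}
\Lambda=
\begin{cases}
\min\Bigl\{g,\ \dfrac{g+\log S}{\gamma}\Bigr\},&\alpha<0,\\[3mm]
\min\Bigl\{g,\ \Bigl(\dfrac{g-\alpha B}{\gamma}+\log S\Bigr)^+\Bigr\},&0<\alpha<1.
\end{cases}
\end{equation}
There exists $C_0$, depending only on $\alpha$, such that, for $d\ge3$ and $N\ge C_0(1+g+B)$,
\begin{equation}\label{main}
\Lambda-C_0\log(2+g+B)\log(dN)\ \le\ \Gamma\ \le\ \Lambda+C_0.
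\end{equation}
\end{theorem}

Some relation between $N$ and $g$ is needed for the upper bound, because the equally weighted portfolio never loses more than $N\log d$. For $S=1$, the theorem shows that the guarantee of the myopic strategy is the best possible one without forecasts, up to a constant.

For $\gamma>1$, the lower bound follows from a more precise statement. It holds for all $N$ and requires only a simulator.

\begin{theorem}\label{th:alg}
Let $\gamma>1$, $s\ge1$, $\varepsilon\in(0,1]$, and let $k\ge1$ be an integer. There is an algorithm that makes at most $s(4dN/\varepsilon)^{7k}$ simulator calls, uses no other information on the kernels, and satisfies in every market
\begin{equation}\label{alg}
G^*-G(u)\le\Bigl(1-\frac1\gamma\Bigr)^kG^*+\log\Bigl(1+\bigl(e^{(\gamma-1)G^*}/s\bigr)^{1/\gamma}\Bigr)+\varepsilon.
\end{equation}
\end{theorem}

For instance, let $G^*\le\bar g$, where $\bar g>0$. The choice $s=e^{(\gamma-1)\bar g}\varepsilon^{-\gamma}$, $k=\lceil\gamma\log(1+\bar g/\varepsilon)\rceil$ gives a loss of at most $3\varepsilon$. For fixed $\bar g$ and $\varepsilon$, the number of calls is then polynomial in $N$ and $d$, whatever the serial dependence.

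The upper bound in \eqref{main} already holds for the following arbitrage-free markets. They describe one binomial stock with a history dependent drift, where leverage is permitted almost up to the solvency limit.

\begin{definition}\label{def:test}
Let $N\ge2$, $\sigma=1-1/N$, and $\theta\in[1/2,3/4]$. Let $n,l\ge0$ be integers with $n+l<N$, and let $E\subset\{-1,1\}^n\times\{0,1\}^l$. The test market with these parameters has returns
\[
\rho_t=(1,\ 1+\sigma\xi_t,\ 1-\sigma\xi_t),\qquad\xi_t=\pm1;
\]
further assets, if any, are copies of cash. The first $n+l$ signs $\xi_t$ are independent and fair. In periods $n+1,\dots,n+l$, independent fair bits $\beta=(\beta_1,\dots,\beta_l)$ are observed as well. Given these observations, the remaining signs are independent. They equal $1$ with probability $\theta$ if $(\xi_1,\dots,\xi_n,\beta)\in E$, and with probability $1/2$ otherwise.
\end{definition}

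In Definition \ref{def:alg}, the model is a black box. The obstruction persists when it is given explicitly. A \emph{circuit market} is a test market with $\theta=3/4$ in which the complement of $E$ is the set of inputs accepted by a Boolean circuit. Its description consists of this circuit and of $N,n,l$ in unary notation. We use the randomized form of the strong exponential time hypothesis (SETH) of \cite{IP}. It states that there is no $\varepsilon>0$ such that, for every $q$, satisfiability of $q$-CNF formulas in $v$ variables is decidable with bounded error in time $O(2^{(1-\varepsilon)v})$.

\begin{theorem}\label{th:seth}
Assume randomized SETH. Let $\gamma>1$, $0<c<1/C_0$, $0\le\tau<(\gamma-1)c$, and $\varepsilon>0$. Consider a randomized program that receives the description of a circuit market and selects rational portfolios as the observations arrive. Let its total running time be at most $e^{\tau N}$ times a polynomial in the length of the description. Then it cannot achieve
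\begin{equation}\label{seth}
G(u)\ge\Bigl(\frac{c+\tau}{\gamma}+\varepsilon\Bigr)N
\end{equation}
for all large $N$ in all $N$-period circuit markets with $G^*\ge cN$. In particular, no polynomial time program guarantees a fixed fraction of $G^*$ larger than $1/\gamma$.
\end{theorem}

Let us outline the proofs. A log-optimal portfolio is myopic under any probability measure. We run a small number of approximately log-optimal funds, each under a measure that is reweighted according to the results of the preceding funds. For $\gamma>1$, the weights favor the scenarios where these funds did poorly. For $\gamma<1$, they favor the scenarios where these funds did well. In both cases a logarithmic number of funds is enough.

The reweighted measures are sampled by rejection. A decision at a state of conditional weight $V$ costs a multiple of $1/V$ trials. Inside a simulation, however, this decision is needed only with probability $V$, and the two factors cancel. For the upper bounds, we hide one exceptional scenario in a test market and show that a better strategy would locate it too quickly. The details are given in the Appendix.

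\section*{Appendix: proofs}
\renewcommand{\thesection}{A}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\setcounter{lemma}{0}

Unless stated otherwise, $C$ denotes positive constants that depend only on $\alpha$. For $\alpha<0$, we write
\[
p=-\alpha=\gamma-1,\qquad r=1-1/\gamma,\qquad\text{so that}\quad p(1-r)=r.
\]

\subsection{The guarantee for myopic strategies}

\begin{lemma}\label{lem:holder}
Let $\bar u$ be an admissible strategy that uses no seed, and let $\bar x$ be its wealth. Put $R_{n+1}=\ip{\bar u_n}{\rho_{n+1}}$ and $m_n=\E[R_{n+1}^\alpha|H_n]$. Suppose that, for some $\eta\ge0$, almost surely
\begin{equation}\label{foc}
\E\bigl[R_{n+1}^{\alpha-1}\ip{v}{\rho_{n+1}}\,\big|\,H_n\bigr]\le e^\eta m_n\quad\text{for all }v\in\Delta,\ n<N,
\end{equation}
and $Y:=e^{-\alpha B}\prod_nm_n\le1$. Let $\Q$ be the law of the market with kernels $m_n^{-1}R_{n+1}^\alpha P_n$; the seeds remain independent and keep their laws. Then, for every admissible $u$ and $\psi=x_N/\bar x_N$,
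\begin{equation}\label{Qform}
\E_\Q\psi\le e^{N\eta},\qquad e^{\alpha(G(u)-B)}=\E_\Q[Y\psi^\alpha].
\end{equation}
Moreover, $G^*\le\gamma G(\bar u)+\alpha B+N\eta$.
\end{lemma}

\begin{proof}
We have $d\Q/d\PP=\bar x_N^\alpha/\prod_nm_n$, which gives the identity in \eqref{Qform}. By \eqref{foc}, the process $e^{-n\eta}x_n/\bar x_n$ is a $\Q$-supermartingale, which gives the inequality.

For $\alpha\in(0,1)$, H\"older's inequality yields
\[
\E_\Q[Y\psi^\alpha]\le(\E_\Q Y^{1/\gamma})^\gamma(\E_\Q\psi)^\alpha.
\]
For $\alpha<0$, the reverse inequality holds. To see this, apply H\"older's inequality to $Y^{1/\gamma}=(Y\psi^\alpha)^{1/\gamma}\psi^r$. In both cases,
\[
G(u)-B\le\frac\gamma\alpha\log\E_\Q Y^{1/\gamma}+N\eta.
\]
Since $Y\le1$, we have $Y^{1/\gamma}\le Y$ for $\alpha>0$ and $Y^{1/\gamma}\ge Y$ for $\alpha<0$. Hence
\[
G(u)-B\le\frac\gamma\alpha\log\E_\Q Y+N\eta=\gamma(G(\bar u)-B)+N\eta.
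\]
It remains to note that $1-\gamma=\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:myopic}]
For $\alpha<0$, the function $v\mapsto\E[\ip{v}{\rho_{n+1}}^\alpha|H_n]$ is positive, lower semicontinuous, and finite at the cash position. For $\alpha>0$, it is continuous whenever $\kappa_n<\infty$, by domination with $\sum_i(\rho_{n+1}^i)^\alpha$. Thus the supremum in \eqref{kappa} is attained, and a measurable maximizer exists by measurable selection.

Take $\bar u=u^\circ$, so that $m_n=e^{\alpha\kappa_n}$. For $v\in\Delta$ and $t\in(0,1)$, consider
\[
\frac{\bigl((1-t)R_{n+1}+t\ip{v}{\rho_{n+1}}\bigr)^\alpha-\bigl((1-t)R_{n+1}\bigr)^\alpha}{\alpha t}\ \ge0.
\]
By the optimality of $u_n^\circ$, its conditional expectation is at most $m_n(1-(1-t)^\alpha)/(\alpha t)$. As $t\downarrow0$, Fatou's lemma gives \eqref{foc} with $\eta=0$. Since $Y=e^{\alpha(K-B)}\le1$, Lemma \ref{lem:holder} applies.
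\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Put $\varrho=ha_n+\sqrt h\,b_n\xi_{n+1}$ and $R=1+\nu_n\varrho$. Taylor's formula gives, uniformly over the histories,
\[
m_n=1+\frac{\alpha ha_n^2}{2\gamma b_n^2}+O(h^{3/2}),\qquad
\E[R^{-\gamma}\varrho\,|H_n]=h(a_n-\gamma\nu_nb_n^2)+O(h^{3/2})=O(h^{3/2}).
\]
For $|\nu|\le\hat\nu$, we have $R^{\alpha-1}(1+\nu\varrho)=R^\alpha+(\nu-\nu_n)R^{-\gamma}\varrho$. Therefore \eqref{foc} holds with $\eta=O(h^{3/2})$. Also, $\prod_nm_n\le e^{\alpha B'}$ for a constant $B'=B+O(\sqrt h)$. Apply Lemma \ref{lem:holder} with $B'$ in place of $B$.
\end{proof}

\subsection{An approximately log-optimal portfolio from samples}

\begin{lemma}\label{lem:learn}
Let $0<\eta\le1/3$ and $M=\lceil2d^2\eta^{-4}\rceil$. There is a rule that computes a portfolio $\bar v\in\Delta$ from $M$ independent samples of an arbitrary law $\mu$ on $(0,\infty)^d$, such that
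\[
\E\int\frac{\ip v\rho}{\ip{\bar v}\rho}\,\mu(d\rho)\le1+3\eta\quad\text{for every }v\in\Delta.
\]
\end{lemma}

\begin{proof}
We use the method of \cite{Zi}. Let $\Delta_\eta=\{v\in\Delta:v^i\ge\eta/d\text{ for all }i\}$, and let $v_1$ be the equally weighted portfolio. Given the $t$th sample $\rho_{(t)}$, put $z_t=\rho_{(t)}/\ip{v_t}{\rho_{(t)}}$. Let $v_{t+1}$ be the Euclidean projection of $v_t+\lambda z_t$ on $\Delta_\eta$, where $\lambda=\sqrt2\,\eta/(d\sqrt M)$.

We have $|z_t|\le d/\eta$ and $\ip{v_t}{z_t}=1$. For $v\in\Delta_\eta$,
\[
|v_{t+1}-v|^2\le|v_t-v|^2-2\lambda(\ip v{z_t}-1)+\lambda^2d^2/\eta^2.
\]
Since $|v_1-v|^2\le2$, summation gives
\[
\frac1M\sum_{t=1}^M\ip v{z_t}\le1+\frac{\sqrt2\,d}{\eta\sqrt M}\le1+\eta.
\]
Put $\bar v=M^{-1}\sum_{t=1}^Mv_t$. The vector $v_t$ is independent of $\rho_{(t)}$, and $w\mapsto1/\ip w\rho$ is convex. Taking expectations, we obtain the assertion for $v\in\Delta_\eta$ with the bound $1+\eta$. For $v\in\Delta$, apply this to $(1-\eta)v+\eta v_1$ and use $(1+\eta)/(1-\eta)\le1+3\eta$.
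\end{proof}

\subsection{Nested simulation of reweighted funds}

\begin{lemma}\label{lem:funds}
Let $k\ge1$ and $\varepsilon,\delta\in(0,1]$. For $j=0,\dots,k-1$, let $W_j$ be a given measurable function of a history of length $N$ and of $j$ positive numbers $f^0,\dots,f^{j-1}$. Assume that, pointwise,
\[
1\ge W_0\ge W_1\ge\dots\ge W_{k-1}\ge\delta.
\]
With at most $\delta^{-1}(3dN/\varepsilon)^{7k}$ simulator calls, one can run $k$ admissible strategies (funds) with wealth processes $F^0,\dots,F^{k-1}$ such that
\begin{equation}\label{num}
\E\bigl[W_j\,x_N/F_N^j\bigr]\le e^\varepsilon\,\E W_j,\qquad j=0,\dots,k-1.
\end{equation}
Here $W_j$ is evaluated at $(H_N,F_N^0,\dots,F_N^{j-1})$, and $x$ is the wealth of any admissible strategy whose seed is independent of that of the funds. The rule for fund $j$ does not depend on the functions $W_i$ with $i>j$.
\end{lemma}

\begin{proof}
Let $\eta=\varepsilon/(4N)$, let $M$ be as in Lemma \ref{lem:learn}, and put
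\[
c_j=N(1+NM)^j,\qquad T_j=\frac{dMc_j}{\eta\delta}.
\]

\emph{Step 1: construction.} A state of level $j$ at time $n$ is a vector $z=(H_n,f^0,\dots,f^{j-1})$, where $f^i$ is the current value of fund $i$. By induction on $j$, we define randomized procedures $\Trial_j(z)$ and $\Draw_j(z)$ for $n<N$. Each invocation uses fresh random numbers. The procedure $\Draw_j(z)$ returns a portfolio, whose law is denoted by $D_j(\cdot\,|z)$.

Once $D_0,\dots,D_{j-1}$ are defined, the \emph{chain of level $j$} is the following Markov chain. In each period, the portfolio of each fund $i<j$ is drawn from $D_i$ at the level $i$ part of the current state. The next observation is drawn from $P_n$. These draws are independent, and the values of the funds are updated accordingly. Let $\PP_z^j$ be the law of this chain started at $z$, and put
\[
V_j(z)=\E_z^jW_j\in[\delta,1].
\]
The procedure $\Trial_j(z)$ either fails or returns a path of states of level $j$, from $z$ to time $N$.
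\begin{itemize}
\item $\Trial_0(z)$ simulates the market to time $N$. It returns the path with probability $W_0$, and fails otherwise.
\item $\Draw_j(z)$ repeats $\Trial_j(z)$ until $M$ paths have been returned. It applies Lemma \ref{lem:learn} to the $M$ values of $\rho_{n+1}$ on these paths and returns the result. If more than $T_j$ calls would be needed, nested calls included, it aborts and returns the equally weighted portfolio.
\item $\Trial_{j+1}(z)$ runs $\Trial_j$ from the level $j$ part of $z$, and fails if that run fails. Otherwise it obtains a path $(z_t)_{t=n}^N$. It runs $\Draw_j(z_t)$ for $t=n,\dots,N-1$ and uses these portfolios to compute the values of fund $j$ along the path, starting from the value in $z$. It returns the extended path with probability $W_{j+1}/W_j$, and fails otherwise.
\end{itemize}

\emph{Step 2: law and cost of a trial.} We claim that, for all $z$:
\begin{enumerate}
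\item[(a)] $\Trial_j(z)$ returns a path in a given set $\mathcal A$ with probability $\E_z^j[W_j\one_{\mathcal A}]$;
\item[(b)] its expected number of calls is at most $c_j$.
\end{enumerate}
Both statements are clear for $j=0$. Assume them for $j$.

Fund $j$ influences neither the market nor the earlier funds. Hence the level $j$ part of the chain of level $j+1$ is the chain of level $j$. Given its entire path $(z_t)$, the portfolios of fund $j$ are independent with laws $D_j(\cdot\,|z_t)$. This is how $\Trial_{j+1}$ generates them. The total acceptance weight is $W_j\cdot W_{j+1}/W_j=W_{j+1}$, which proves (a) for $j+1$.

By (a), a trial of level $j$ succeeds with probability $V_j(z)$. By (b) and Wald's identity, the expected number of calls of $\Draw_j(z)$ is at most
\begin{equation}\label{wald}
Mc_j/V_j(z),
\end{equation}
even if its own abort rule is disabled. The Markov property gives $\E^j[W_j|z_t]=V_j(z_t)$. Therefore the expected number of calls of $\Trial_{j+1}(z)$ is at most
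\[
c_j+\sum_{t=n}^{N-1}\E_{z_n}^j\Bigl[W_j\,\frac{Mc_j}{V_j(z_t)}\Bigr]=c_j+(N-n)Mc_j\le c_{j+1}.
\]
This proves (b). Note that $\delta$ does not enter this estimate.

\emph{Step 3: proof of \eqref{num}.} Let $\mu_j(\cdot\,|z)$ be the law of $\rho_{n+1}$ under the probability $V_j(z)^{-1}W_j\PP_z^j$. Without its abort rule, $\Draw_j(z)$ would use $M$ independent samples from this law, by (a). By \eqref{wald} and Markov's inequality, it aborts with probability at most $\eta/d$. For the equally weighted portfolio $w$, we have $\ip v\rho/\ip w\rho\le d$. Thus Lemma \ref{lem:learn} gives
\begin{equation}\label{onestep}
\iint\frac{\ip v\rho}{\ip w\rho}\,\mu_j(d\rho|z)\,D_j(dw|z)\le1+4\eta\le e^{\varepsilon/N},\qquad v\in\Delta.
\end{equation}

In actual trading, all funds start from $1$, and fund $j$ uses $\Draw_j(z_n)$ at the current state $z_n$ of level $j$. Condition on $H_n$, on the portfolios of the funds before time $n$, and on the seed of the competing strategy $u$. Then $u_n$ is known, and the new portfolio $w$ of fund $j$ is independent of $z_{n+1}$. By the definition of $\mu_j$ and by \eqref{onestep}, the conditional expectation of
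\[
V_j(z_{n+1})\,\ip{u_n}{\rho_{n+1}}/\ip w{\rho_{n+1}}
\]
is at most $e^{\varepsilon/N}V_j(z_n)$. Hence $e^{-n\varepsilon/N}V_j(z_n)x_n/F_n^j$ is a supermartingale. Since $V_j(z_N)=W_j$ and $V_j(z_0)=\E W_j$, we obtain \eqref{num}.

\emph{Step 4: the budget.} The total number of calls is at most
\[
N\sum_{j<k}T_j\le\frac{4dN^2}{\varepsilon\delta}(1+NM)^k.
\]
We have $1+NM\le514\,d^2N^5\varepsilon^{-4}$ and $4\cdot514\le3^7$. This gives the stated bound.
\end{proof}

\subsection{The algorithm for $\alpha<0$}

\begin{proof}[Proof of Theorem \ref{th:alg}]
Define
\[
X^0=1,\qquad X^{j+1}=rX^j+(1-r)F_N^j,\qquad w_j=\max\{(X^j)^{-p},\,1/s\},\qquad W_j=e^{-j}w_j.
\]
Since $X^{j+1}\ge rX^j$ and $r^{-p}=(1+1/p)^p\le e$, we have $1=W_0\ge W_1\ge\cdots$. We apply Lemma \ref{lem:funds} with $\delta=e^{-k}/s$. As $e\cdot3^7\le4^7$, the number of calls is as stated.

The investor initially puts $r^k$ in cash and $(1-r)r^{k-1-j}$ in fund $j$, and never rebalances between these holdings. This strategy $u$ is admissible, and its terminal wealth is $X^k$.

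Let $x$ be the wealth of any admissible strategy with an independent seed. By the inequality between the arithmetic and geometric means and the identity $p(1-r)=r$,
\[
(X^{j+1})^{-p}\le\bigl(w_j/F_N^j\bigr)^r=\bigl(w_jx_N/F_N^j\bigr)^r\bigl(x_N^{-p}\bigr)^{1-r}.
\]
We apply H\"older's inequality and \eqref{num}, and take the infimum over $x$. With $J=e^{-pG^*}$, this gives
\begin{equation}\label{contract}
\E(X^{j+1})^{-p}\le\bigl(e^\varepsilon\E w_j\bigr)^rJ^{1-r}.
\end{equation}
Here $J>0$, because $x_N\le\prod_n\max_i\rho_n^i$ for every strategy.

Put $A=(J^{1/\gamma}+s^{-1/\gamma})^\gamma$. Since $1/s\le\E w_j$, it follows from \eqref{contract} that
\[
\E w_{j+1}\le\E(X^{j+1})^{-p}+1/s\le\bigl(e^\varepsilon\E w_j\bigr)^rA^{1-r}.
\]
As $w_0=1$, induction gives $\log\E w_j\le(1-r^j)(\log A+p\varepsilon)$. We use \eqref{contract} once more, with $j=k-1$:
\[
-pG(u)\le(r-r^k)\log A+(1-r)\log J+p\varepsilon.
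\]
Now $\log A=-pG^*+\gamma\log\bigl(1+(e^{pG^*}/s)^{1/\gamma}\bigr)$ and $0\le(r-r^k)\gamma\le p$. This proves \eqref{alg}.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{main} for $\alpha<0$]
Take $\varepsilon=1$ and $k=\lceil\gamma\log(\gamma(1+g))\rceil$, so that $r^k\le1/(\gamma(1+g))$. Put $S_0=(4dN)^{7k}$. Then $\log S_0\le C\log(2+g)\log(dN)$.

If $S<S_0$, the myopic strategy guarantees $g/\gamma\ge\Lambda-\log S_0$. Otherwise we use Theorem \ref{th:alg} with $s=S/S_0$. It gives $G(u)\ge f(G^*)-1-\log2$, where
\[
f(t)=(1-r^k)t-(pt-\log s)^+/\gamma.
\]
The function $f$ is nondecreasing, because $r^k+r\le1$. Hence, on $\mathcal M$,
\[
f(G^*)\ge f(g)\ge\min\{g,(g+\log s)/\gamma\}-1\ge\Lambda-\log S_0-1.\qedhere
\]
\end{proof}

\subsection{The algorithm for $0<\alpha<1$}

\begin{proof}[Proof of the lower bound in \eqref{main} for $0<\alpha<1$]
Fix a market in $\mathcal M$. Let $x^\circ$ be the myopic wealth, and let $\Q$ and $Y=e^{\alpha(K-B)}\le1$ be as in Lemma \ref{lem:holder} for $\bar u=u^\circ$.

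One exact call at $H_n$ determines $u_n^\circ$, $\kappa_n$ and the kernel of $\Q$ at $H_n$. (On the null set where $\kappa_n=\infty$, any convention may be used.) It therefore provides one simulator call for the market $\Q$, in which we append $\kappa_n$ and the myopic return to the next observation. We will run the funds of Lemma \ref{lem:funds} for this auxiliary market along the observed history. By \eqref{Qform}, their performance in the true market is expressed through expectations under $\Q$.

\emph{Step 1: an event that carries the optimal value.} Put $I_0=e^{-\alpha(B-g)-1}$. Since $G^*\ge g$, there is a strategy for which $\psi=x_N/x_N^\circ$ satisfies
\[
\E_\Q\psi\le1,\qquad\E_\Q[Y\psi^\alpha]\ge I_0.
\]
Let $L$ be the least positive integer with $e^{-L}+e^{-\alpha L}+e^{-\gamma L}\le I_0/2$. Then $L\le C(1+B)$. The events $\{Y<e^{-L}\}$, $\{\psi<e^{-L}\}$ and $\{\psi>e^L\}$ contribute at most $e^{-L}$, $e^{-\alpha L}$ and $e^{-\gamma L}$, respectively, to $\E_\Q[Y\psi^\alpha]$. Split the remaining event according to the integer parts of $\log Y$ and $\log\psi$. We find integer powers $y\in[e^{-L},1]$ and $w\in[e^{-L},e^L]$ of $e$ such that the event $A=\{Y\ge y,\ \psi\ge w\}$ and its probability $q=\Q(A)$ satisfy
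\begin{equation}\label{cell}
qyw^\alpha\ge I:=\frac{I_0}{2e^2(2L+1)^2}.
\end{equation}
Since $qw\le1$ and $y\le1$, this implies that
\begin{equation}\label{qlow}
q\ge I^{1/\gamma}.
\end{equation}
Let $k$ be the least positive integer with $\alpha^k\log(2I^{-1/\gamma})\le1$. Then $k\le C\log(2+B)$. The numbers $L$, $I$ and $k$ depend only on $\alpha,g,B$.

\emph{Step 2: the funds.} Let $s\ge1$ and $\phi_j=F_N^j/x_N^\circ$. We apply Lemma \ref{lem:funds} with $\varepsilon=1$, $\delta=1/s$, and
\[
A_0=\{Y\ge y\},\qquad A_{j+1}=A_j\cap\{\phi_j\ge\lambda_j\},\qquad W_j=\max\{\one_{A_j},1/s\}.
\]
The threshold $\lambda_j$ is the largest integer power of $e$ not exceeding $wq/(2ek\,\E_\Q W_j)$. This is a valid inductive definition, since the law of $W_j$ does not involve $\lambda_i$ for $i\ge j$. By \eqref{num},
\[
\Q\bigl(A\cap(A_j\setminus A_{j+1})\bigr)\le\frac{\lambda_j}w\,\E_\Q[W_j\psi/\phi_j]\le\frac q{2k}.
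\]
Since $A\subset A_0$, the numbers $t_j=2\Q(A_j)/q$ satisfy $1\le t_j\le2I^{-1/\gamma}$ for $j=0,\dots,k$.

Further, $\E_\Q W_j\le qt_j/2+1/s\le2t_j\max\{q,1/s\}$, and so
\[
\lambda_j\ge\frac{w\min\{1,qs\}}{4e^2kt_j}.
\]
Using \eqref{cell} and \eqref{qlow}, we obtain
\begin{equation}\label{fundvalue}
\E_\Q[Y\phi_j^\alpha]\ge y\lambda_j^\alpha\,\Q(A_{j+1})\ge\frac I{8e^2k}\,\min\{1,sI^{1/\gamma}\}^\alpha\,\frac{t_{j+1}}{t_j^\alpha}.
\end{equation}
There exists $j<k$ with $t_{j+1}/t_j^\alpha\ge1/e$. Otherwise $\log t_{j+1}<\alpha\log t_j-1$ for all $j<k$. This would give $\log t_k<\alpha^k\log t_0-1\le0$, which contradicts $t_k\ge1$.

\emph{Step 3: guessing the parameters.} The numbers $y,\lambda_0,\dots,\lambda_{k-1}$ and the index $j$ depend on the market. However, $q/2\le\E_\Q W_i\le1$, so that
\[
e^{-L}I^{1/\gamma}/(2e^2k)\le\lambda_i\le e^L.
\]
Thus $y$ and all $\lambda_i$ belong to a known set of at most $C(1+B)$ integer powers of $e$. The algorithm draws these $k+1$ numbers and the index $j$ uniformly at random. It runs the corresponding funds and invests everything in fund $j$.

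The guess is correct with probability at least $\exp(-C\log^2(2+B))$, and the utility is nonnegative for every guess. Also, $\log I\ge-\alpha(B-g)-C\log(2+B)$. Hence \eqref{Qform} and \eqref{fundvalue} give
\[
G(u)\ge\min\Bigl\{g,\ \frac{g-\alpha B}\gamma+\log s\Bigr\}-C\log^2(2+B).
\]

Put $S_0=(3dN)^{7k}$. If $\Lambda=0$, hold cash. If $\Lambda>0$ and $S\ge S_0$, use this algorithm with $s=S/S_0$. If $\Lambda>0$ and $S<S_0$, use the myopic strategy and Theorem \ref{th:myopic}. In each case, $G(u)\ge\Lambda-\log S_0-C\log^2(2+B)$. Since $N\ge C_0(1+B)$, this proves the lower bound in \eqref{main}.
\end{proof}

\subsection{Upper bounds for test markets}

Let $\kappa(\theta)$ be the optimal one-period performance in a test market when the next sign equals $1$ with probability $\theta$. This function is continuous, and $\kappa(1/2)=0$ by Jensen's inequality. Since $\sigma\ge1/2$, all gross returns $1+v\xi$ with $|v|\le1/2$ are available. Hence $\kappa(3/4)$ is bounded below by a positive constant that depends only on $\alpha$.

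Put $b=(N-n-l)\kappa(\theta)$, and write $\one_E$ for the indicator of the event $\{(\xi_1,\dots,\xi_n,\beta)\in E\}$. Then $K=b\one_E$. Let $x_n(\zeta)$ be the wealth at time $n$ when the first $n$ signs form the string $\zeta$. It is random only through the seed.

\begin{lemma}\label{lem:test}
The following statements hold in a test market.
\begin{enumerate}
\item[(i)] Every admissible strategy satisfies
\[
G(u)\le\frac1\alpha\log\E\bigl[x_n^\alpha e^{\alpha b\one_E}\bigr].
\]
Equality holds if the strategy is myopic from time $n$ on.
\item[(ii)] Run a strategy for $n$ periods on artificial signs, which are generated successively by
\[
\PP(\xi_{t+1}=\pm1\,|\,\text{past, seed})=\tfrac12\bigl(1\pm\sigma(u_t^2-u_t^3)\bigr),
\]
where $u_t^i$ is the $i$th coordinate of $u_t$. Then a given string $\zeta$ is produced with probability $2^{-n}\E x_n(\zeta)$.
\item[(iii)] For each $\zeta$, there is a strategy with $x_n(\zeta)\ge2^{n-1}$. There is also a strategy with $x_n(\zeta)\ge2^{n-2}$ and $x_n\ge1/2$ on all paths.
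\end{enumerate}
\end{lemma}

\begin{proof}
(i) Condition on the seed, on the first $n$ signs, and on all $l$ bits. The later signs are then independent, and their optimal one-period performances sum to $b\one_E$. Backward induction gives the assertion.

(ii) Given the seed, each transition probability is one half of the corresponding gross return of the portfolio.

(iii) Investing everything in the asset that gains if $\xi_t=\zeta_t$ gives $x_n(\zeta)=(2-1/N)^n\ge2^{n-1}$. For the second statement, leave half of the initial capital in cash.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{main}]
We take $C_0$ large enough for all the markets below to fit into $N$ periods.

First let $n=l=0$, let $E$ be the whole (one-point) space, and choose $\theta$ so that $b=g$. In this market $K=G^*=g$. Hence $\Gamma\le g$. It remains to bound $\Gamma$ by the second term of the minimum in \eqref{Lambda}. Fix an algorithm with budget $S$.

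\emph{The case $\alpha<0$.} We may assume that $\log S<pg$, since otherwise $\Lambda=g$. Put
\begin{equation}\label{nl}
\theta=\frac34,\qquad l=\lceil\log_2(2S)\rceil,\qquad n=\Bigl\lceil\frac{pg-\log S}{\gamma\log2}\Bigr\rceil+2.
\end{equation}
Then
\begin{equation}\label{nlsum}
p\Lambda\le(n+l)\log2\le p\Lambda+5\log2,
\end{equation}
and $b\ge g+(1+1/p)\log2$ if $C_0$ is large. For $\zeta\in\{-1,1\}^n$ and $\pi\in\{0,1\}^l$, consider the test market in which $E$ is the complement of the point $(\zeta,\pi)$. By Lemma \ref{lem:test}(i) and (iii),
\begin{equation}\label{informed}
e^{-pG^*}\le2^{-n-l}\,2^{-p(n-2)}+2^pe^{-pb}\le\tfrac18e^{-pg}+\tfrac12e^{-pg}.
\end{equation}
So all these markets belong to $\mathcal M$.

Choose $\zeta$ and $\pi$ uniformly and independently. We compare the first $n$ periods of the algorithm with its \emph{null run}. This is the run with the same signs and the same seed in the market where $E$ is the whole space. Let $x_n^0$ be the wealth in the null run. It is independent of $(\zeta,\pi)$, and $\E x_n^0=1$.

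Let $\Omega'$ be the event that, while selecting $u_0,\dots,u_{n-1}$, the null run makes no call at a history of length at least $n+l$ whose bits equal $\pi$. Then $\PP(\Omega')\ge1-S2^{-l}\ge1/2$. On $\Omega'$, the two runs receive the same answers, and so $x_n=x_n^0$. By H\"older's inequality,
\[
\tfrac12\le\PP(\Omega')\le\bigl(\E[\one_{\Omega'}(x_n^0)^{-p}]\bigr)^{1/\gamma}(\E x_n^0)^r.
\]
The string $\zeta$ and the observed bits $\beta$ are uniform, and they are independent of each other and of $(\xi_1,\dots,\xi_n,\pi,\text{seed})$. By Lemma \ref{lem:test}(i), the average of $e^{-pG(u)}$ over $(\zeta,\pi)$ is therefore at least
\[
\E\bigl[\one_{\Omega'}(x_n^0)^{-p}\,\one\{(\xi_1,\dots,\xi_n)=\zeta,\ \beta=\pi\}\bigr]
=2^{-n-l}\,\E\bigl[\one_{\Omega'}(x_n^0)^{-p}\bigr]\ge2^{-n-l-\gamma}.
\]
By \eqref{nlsum}, $G(u)\le\Lambda+C$ in at least one of these markets.

\emph{The case $0<\alpha<1$.} Put
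\[
l=0,\qquad n=\max\Bigl\{0,\Bigl\lfloor\frac{\alpha(B-g)-\log2}{\gamma\log2}\Bigr\rfloor\Bigr\},\qquad E=\{\zeta\},
\]
and choose $\theta$ so that $b=B$. Then $K\le B$. If $n=0$, then $G^*=B\ge g$. If $n\ge1$, Lemma \ref{lem:test}(i) and (iii) give
\[
e^{\alpha G^*}\ge e^{\alpha B}\,2^{-n}\,2^{\alpha(n-1)}\ge e^{\alpha B}\,2^{-\gamma n-1}\ge e^{\alpha g}.
\]
So these markets belong to $\mathcal M$.

Choose $\zeta$ uniformly, and run the algorithm on artificial signs as in Lemma \ref{lem:test}(ii). The answer to a call reveals at most whether one specified string equals $\zeta$. Fix all the random numbers and suppose that all answers are negative. The run then names at most $S+1$ strings, including the string that it produces. If $\zeta$ is not among them, the true run is the same and does not produce $\zeta$. Hence $\zeta$ is produced with probability at most $(S+1)2^{-n}$, and the average of $\E x_n(\zeta)$ over $\zeta$ is at most $S+1$.

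By Lemma \ref{lem:test}(i) and Jensen's inequality, the average of $e^{\alpha G(u)}$ over $\zeta$ is at most
\[
1+e^{\alpha B}\,2^{-n}(S+1)^\alpha.
\]
Since $n\log2\ge\alpha(B-g)/\gamma-C$, in at least one of these markets
\[
G(u)\le\Bigl(\frac{g-\alpha B}\gamma+\log S\Bigr)^++C.
\]
This completes the proof of Theorem \ref{th:main}.
\end{proof}

\subsection{Explicitly given markets}

\begin{proof}[Proof of Theorem \ref{th:seth}]
Suppose that a program achieves \eqref{seth}. We may assume that $\varepsilon\in(0,1)$ is rational. For large $N$, put $g=cN$ and $S=e^{\tau N}$, and define $n,l$ by \eqref{nl}. Then $N\ge C_0(1+g)$ and $\Lambda=(c+\tau)N/\gamma$.

Let a circuit with $n+l$ inputs accept exactly one input $(\zeta,\pi)$. By \eqref{informed}, the corresponding market has $G^*\ge cN$. Hence $G(u)\ge\Lambda+\varepsilon N$. By Lemma \ref{lem:test}(i) and Jensen's inequality,
\[
e^{-pG(u)}\ge2^{-n-l}\bigl(\E x_n(\zeta)\bigr)^{-p}.
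\]
Together with \eqref{nlsum}, this gives $\E x_n(\zeta)\ge e^{\varepsilon N}/C$.

Consider the following \emph{round}. Generate a string of $n$ signs from the program as in Lemma \ref{lem:test}(ii). Then evaluate the circuit at all $2^l$ completions of this string. Since $S\le2^l$, a round takes expected time $2^l$ times a polynomial in the length of the description, for any circuit. If the accepted input is unique, the round finds it with probability at least $2^{-n}e^{\varepsilon N}/C$.

Now let a $q$-CNF formula in $v$ variables be given, with $v$ large. By \eqref{nlsum}, there exists $N=O(v)$ with $v\le n+l\le v+O(1)$; also, $N>n+l\ge v$. Add $n+l-v$ variables and force them to be zero. We use the isolation lemma of Valiant and Vazirani \cite{VV}. In polynomial time, it produces a random system of parity constraints with the following property: if the formula is satisfiable, then with probability $\Omega(1/v)$ exactly one satisfying assignment obeys these constraints. The formula and the constraints are checked by a circuit of size polynomial in $v$.

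Repeat rounds with fresh constraints. If the formula is satisfiable, a satisfying assignment is found in expected time
\[
2^{n+l}e^{-\varepsilon N}\,\mathrm{poly}(v)\le2^{(1-\varepsilon)v}\,\mathrm{poly}(v).
\]
It is not necessary to compute $N,n,l$ from the real constants. We can run this search for all $O(v^3)$ candidate triples in parallel, stop after $2^{(1-\varepsilon/2)v}$ steps, and accept only if a satisfying assignment has been found. By Markov's inequality, this decides satisfiability with bounded error for large $v$. Since $\varepsilon$ does not depend on $q$, this contradicts randomized SETH. The last assertion of the theorem is the case $\tau=0$.
\end{proof}

\section*{Conclusions}

We have determined, up to logarithmic terms and for sufficiently long horizons, the worst case trade-off between access to the model and performance in problem \eqref{problem}. Myopic strategies, including the discretized Merton strategy with bounded noise, retain an explicit guarantee under arbitrary serial dependence. Beyond logarithmic terms, each additional unit of guaranteed performance multiplies the required number of calls by $e^{\max\{1,\gamma\}}$, until the optimum is reached. For $\gamma<1$, these statements require the bound $K\le B$.

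The results have limits. The overhead $(4dN/\varepsilon)^{7k}$ is large, so the algorithms identify the exponent but are not practical as they stand. The upper bounds concern the worst case, and a structured parametric model can be much easier. We do not know whether the error term in \eqref{main} can be reduced to $O(\log(dN))$.

\end{document}
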